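# The size of exact formulations for minimum up/down polytopes with several generators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The unit commitment problem asks which power generators should run in each of $T$ periods so that demand is met at least cost. A generator that starts up must run for at least $L$ periods, and one that shuts down must rest for at least $l$ periods. Let $u_t$ indicate that it is on in period $t$, and $v_t$ that it starts up then.

Lee et al. (2004) described the convex hull of the schedules of one generator in the $u$ variables, using exponentially many inequalities. Rajan and Takriti (2005), who credit an independent proof to Malkin and Wolsey, showed that $O(T)$ inequalities suffice in the $(u,v)$ variables:

$$
\sum_{i=t-L+1}^{t}v_i\le u_t,\qquad \sum_{i=t-l+1}^{t}v_i\le 1-u_{t-l},\qquad v_t\ge u_t-u_{t-1},\qquad v_t\ge0. \tag{1}
$$

They proposed studying stronger relaxations, in particular for spinning reserve constraints, which link the generators.

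Descriptions of linear size have since been found for maximum up/down times (Queyranne and Wolsey, 2017) and for start-up and shut-down capabilities (Gentile et al., 2017); see Elgersma et al. (2026) for a recent account. These concern one generator. Generators that agree in all their data, including costs, can be aggregated (Knueven et al., 2018). For $n$ generators linked by demand, Bendotti et al. (2018, 2019) derived valid inequalities, proved strong NP-hardness, and showed that the problem is polynomial for fixed $n$. The natural dynamic program keeps one counter per generator. After suppressing the states in which no generator can switch, it gives an exact formulation of size $O(T^n)$. We know of no better general upper bound, and of no superlinear lower bound for fixed $n$.

We show how far a description such as (1) can be carried to linked generators. Arbitrary additional variables are allowed, and the size of a formulation is its number of inequalities.

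- **Three or more generators.** Fix $n\ge3$, give all generators the same minimum times, and require at least $d_t$ of them to be on in period $t$. For equal capacities, this covers both demand and a reserve against one failure. The worst-case size of a smallest exact formulation is $T^{n-1+o(1)}$. We prove the lower bound and construct a formulation of size $O(T^{n-1}\log T)$.
- **Two generators.** Allow different minimum up times, and add a variable for unserved demand in each period. Then exact formulations can require size $T^{4/3-o(1)}$. Thus linear size is lost as soon as a second generator is added.

Both lower bounds are unconditional. They use minimum times that grow with $T$, as they must: for bounded minimum times the dynamic program has linear size.

In Section 2, we prove these results. In Section 3, we turn the upper bound into an algorithm, and show that its exponent is optimal under the Strong Exponential Time Hypothesis. In Section 4, we state what remains open.

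## 2 Polyhedral study

We write $[a,b]$ for an interval of integers. Logarithms are to base 2, and implied constants may depend on $n$. A *run* of $u\in\{0,1\}^T$ is a maximal interval on which $u$ is constant. For $L,l\in[1,T-1]$, let $C_T(L,l)$ consist of the pairs $(u,v)$ such that $v_t=u_t(1-u_{t-1})$ for $t\in[2,T]$, and every on-run (off-run) that avoids periods $1$ and $T$ has length at least $L$ (at least $l$). Shut-downs are indicated by $w_t=v_t+u_{t-1}-u_t$. We study the polytopes

$$
M_T^n(L,l,d)=\operatorname{conv}\Big\{(u^i,v^i)_{i\in[1,n]}\ \Big|\ (u^i,v^i)\in C_T(L,l),\ \ \sum_i u^i_t\ge d_t\ \ \forall t\Big\}
$$

and

$$
S_T(L^1,L^2,l)=\operatorname{conv}\big\{(u^1,v^1,u^2,v^2,s)\ \big|\ (u^i,v^i)\in C_T(L^i,l),\ s\in\{0,1\}^T,\ u^1_t+u^2_t+s_t\ge1\ \ \forall t\big\}.
$$

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities describing a polyhedron that has $Q$ as an affine image. It does not increase when we pass to a face or an affine image. We obtain faces by optimizing linear functions one after another.

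Both lower bounds embed the following polytope. For large $r$, let $q=2\lfloor\sqrt r\rfloor+2$. A *test* prescribes the values of $q$ coordinates of $x\in\{0,1\}^r$, and $x$ *passes* it if $x$ has these values. The number of tests is

$$
m=2^q\binom rq=2^{O(\sqrt r\log r)}.
$$

Let $\pi(x)\in\{0,1\}^m$ indicate the tests that $x$ passes, and let $Q_r=\operatorname{conv}\{\pi(x)\mid x\in\{0,1\}^r\}$. The next lemma restates a result of Kwan et al. (2022).

**Lemma 2.1.** $\operatorname{xc}(Q_r)\ge2^{r-O(\sqrt r\log r)}$.

*Proof.* Let $J$ be the set of multiples of $\lceil\sqrt r\rceil$ in $[0,r]$. Kwan et al. (2022, proof of Theorem 3.1) show that the matrix with entries

$$
\prod_{j\in J}(a\cdot x-j)^2,\qquad a,x\in\{0,1\}^r,
$$

has nonnegative rank at least $2^{r-O(\sqrt r\log r)}$. Row $a$ is a polynomial in $x$ of degree at most $2|J|\le q$, hence a linear function of $\pi(x)$. It is nonnegative, so it lists the slacks of a valid inequality for $Q_r$. The nonnegative rank of a matrix of such slacks is at most $\operatorname{xc}(Q_r)+1$ (Yannakakis, 1991). ∎

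### 2.1 A lower bound for common minimum times

A generator that always switches as early as it may is periodic, so it remembers its phase. We store $x$ in the phases of $n-1$ generators and let the last generator carry out the tests.

**Lemma 2.2.** *Let $k=n-1\ge1$ divide $r$, and put $R=2^{r/k}$ and $P=2kR$. If $T\ge2mP$, there is a demand vector $d$ such that $Q_r$ is an affine image of a face of $M^n_T(P-1,1,d)$.*

*Proof.* Split $x$ into $k$ blocks of equal length, and identify each block $x_i$ with an element of $[1,R]$. For $j\in[0,2m-1]$, *cycle* $j$ consists of the periods $[jP+1,(j+1)P]$. It contains the distinct even periods

$$
t(j,i,a)=jP+2\big((i-1)R+a\big),\qquad i\in[1,k],\ a\in[1,R].
$$

Assign test $e\in[1,m]$ to cycle $2e-1$. Set $d_t=k$ if $t=t(2e-1,i,a)$ and the value $x_i=a$ conflicts with test $e$. Set $d_t=0$ otherwise. We pass to a face in four steps.

(i) Require generator $i\le k$ to be on outside the periods $t(\cdot,i,\cdot)$. Require generator $n$ to be on outside the odd cycles, and set $v^n_t=w^n_t=0$ whenever $t-1$ and $t$ lie in the same cycle.

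The off-runs of generator $i\le k$ are now single periods. Its minimum up time says exactly that they are at least $P$ apart. Generator $n$ is constant on each cycle, so it satisfies its minimum times automatically. Keeping it on always meets the demand.

(ii) Each generator $i\le k$ is off at most once per cycle. Maximize the total number of these off periods. Generator $i$ is then off in exactly one period $t(j,i,a_{ij})$ of each cycle $j$. The number $a_{ij}$ is an affine function of $u^i$, and it is nondecreasing in $j$.

(iii) Minimize $\sum_i(a_{i,2m-1}-a_{i0})$. Then $a_{ij}=x_i$ for all $j$, for some $x\in[1,R]^k$, and every $x$ occurs.

(iv) Let $z_e$ indicate that generator $n$ is off in cycle $2e-1$. Exactly $k-1$ of the first $k$ generators are on in each period $t(j,i,x_i)$, and all $k$ are on in every other period. The demand constraints therefore say precisely that $z\le\pi(x)$. Every $x$ passes $\binom rq$ tests, so maximizing $\sum_ez_e$ forces $z=\pi(x)$ and retains every $x$.

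The map to $z$ takes this face onto $Q_r$. ∎

**Theorem 2.3.** *Fix $n\ge2$. For every sufficiently large $T$, there are $L$ and $d$ such that*

$$
\operatorname{xc}\big(M^n_T(L,1,d)\big)\ge T^{\,n-1-O(\log\log T/\sqrt{\log T})}.
$$

*Proof.* Take the largest multiple $r$ of $k=n-1$ for which $4km2^{r/k}\le T$. Then $r=k\log T-O(\sqrt{\log T}\log\log T)$. Apply Lemmas 2.1 and 2.2. ∎

### 2.2 A matching formulation

We now fix $n\ge2$ and arbitrary common minimum times, and put $P=L+l$. Write $u_t\in\{0,1\}^n$ for the vector of commitments in period $t$. The *record* of a joint schedule is

$$
\sum_{t=1}^{T-1}e(t,u_t,u_{t+1}),
$$

where the $e(t,U,U')$ are distinct unit vectors. Let $Z^n_T(L,l)$ be the convex hull of the records of all $n$-tuples from $C_T(L,l)$. Forbidding some commitment vectors in some periods sets coordinates of the record to zero. Hence $M^n_T(L,l,d)$ is a linear image of a face of $Z^n_T(L,l)$.

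A *construction* of size $c$ is a list of $c$ finite sets of vectors. Each is a singleton, the union of two earlier sets, or the Minkowski sum of two earlier sets. Operations involving an empty set can be omitted. We use the following form of the dynamic programming formulation of Martin et al. (1990).

**Lemma 2.4.** *If $X$ is the last set in a construction of size $c$, then $\operatorname{xc}(\operatorname{conv}X)=O(c)$.*

*Proof.* Give each set $Y$ in the list a variable $\mu_Y$, with $\mu_X=1$. A union divides its mass between its operands in two nonnegative amounts, which are also variables. A sum passes its whole mass to each operand. Each set other than the last has mass equal to the total passed to it. Map a solution to $\sum\mu_{\{y\}}y$, summed over the singletons. Unfolding the construction shows that every point of $X$ is obtained.

Conversely, given a solution, define $p_Y\in\operatorname{conv}Y$ recursively for the sets of positive mass. Use the given point for a singleton, the sum of the operands' points for a sum, and their average weighted by the two amounts for a union. For a sum or union, $\mu_Yp_Y$ then equals the total, over its operands, of the amount passed times the operand's point. Adding these identities and cancelling gives $p_X=\sum\mu_{\{y\}}y$. ∎

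We describe a generator by a *phase* $\theta_t\in[1,P]$, and it is on when $\theta_t\le L$. In each step the phase advances cyclically by one, except that it may also stay at $L$ or at $P$. These sequences produce exactly the schedules in $C_T(L,l)$.

The *lag* $(t-\theta_t)\bmod P$ is unchanged when the phase advances, and increases by one modulo $P$ when the phase stays. Call a lag $x$ *free at* $t$ if $t-x\equiv0$ or $L\pmod P$. Thus a *move* of one generator keeps its lag, or increases it by one if it is free. Note that $x-1$ is free at $t-1$ exactly when $x$ is free at $t$.

A *walk* is a sequence of lag vectors $\lambda_t\in[0,P-1]^n$ in which every coordinate makes such moves. Its step from $t$ to $t+1$ has record $e(t,u_t,u_{t+1})$ if $t\in[1,T-1]$, and zero otherwise. Let $t_0=-2P$, and let $t_1$ be the least multiple of $P$ that is at least $T+2P$. Any lag can reach any other in $2P$ steps. The records of joint schedules are therefore exactly the records of walks from $(t_0,0)$ to $(t_1,0)$. Put $N=(t_1-t_0)/P=O(T/P)$. Each lag is free at $O(N)$ times in $[t_0,t_1]$.

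Call $\lambda$ *critical* if $\lambda^i-\lambda^j\equiv0$ or $\pm L\pmod P$ for some $i\ne j$. We subdivide the lag vectors around the critical ones, as in a Whitney decomposition. For $h$ a power of two, a *box of side* $h$ is a product of $n$ nonempty intervals of the form $[jh,(j+1)h-1]\cap[0,P-1]$. Start with the whole cube, taking as its side the least power of two that is at least $P$. Whenever a box of side $h>1$ contains a critical point, split it into boxes of side $h/2$. The final boxes are the *cells*. The whole cube is split, so the intervals defining a cell are proper subsets of $[0,P-1]$.

**Lemma 2.5.**

(i) *There are $O((P/h)^{n-1})$ cells of side $h$.*

(ii) *For each cell $B=I_1\times\dots\times I_n$, we can attach a vector to every move $(t,x)\to(t+1,x')$ of each generator $k$ within $I_k$, so that the record of any step within $B$ is the sum of the vectors of its $n$ moves.*

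*Proof.* To count the boxes of side $h$ that contain a critical point, choose $i\ne j$ and all intervals except $I_j$. There are $O((P/h)^{n-1})$ choices. The interval $I_j$ must meet $I_i+\{0,L,-L\}$ modulo $P$, which leaves at most 12 choices. Each cell is one of at most $2^n$ children of such a box of twice its side. This proves (i).

If $B$ is a single point, attach the whole record to generator 1. Otherwise $B$ has no critical point. Then for each $t$, at most one interval $I_i$ contains a lag that is free at $t$; take $i=1$ if none does. For $k\ne i$, the phases corresponding to $I_k$ are cyclically consecutive and avoid $L$ and $P$. They all lie in $[1,L-1]$, or they all lie in $[L+1,P-1]$. Hence $u^k_t=u^k_{t+1}$, and this value is the same throughout $I_k$. The record depends only on the move of generator $i$. Attach it to that move, and attach zero to the others. ∎

Thus the generators are independent inside a cell. A walk enters and leaves a cell with one lag at a known endpoint. We use this to keep track of only $n-1$ unknown lags at a time.

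**Lemma 2.6.** *The set of records has a construction of size $O(N^2P^{n-1}\log P)$.*

*Proof.* Consider a cell $B$ of side $h$, with intervals $I_k=[a_k,b_k]$. For $\lambda\in B$, call $(t,\lambda)$ an *entry of type* $i$ if $\lambda^i=a_i$ and this lag is free at $t$. Call it an *exit of type* $j$ if $\lambda^j=b_j$ and this lag is free at $t$. The cell has $O(Nh^{n-1})$ entries and exits. Every step between different cells goes from an exit to an entry. Since $\{0\}$ is a cell, $(t_0,0)$ is an entry and $(t_1,0)$ is an exit.

For an exit, let $X(t,\lambda)$ be the set of records of walks from $(t_0,0)$ to it. We want $X(t_1,0)$. For an entry, let $E(t,\lambda)$ be the set of records of those walks from $(t_0,0)$ to it whose last step comes from another cell, with $E(t_0,0)=\{0\}$. Every other set $E(t,\lambda)$ is a union of at most $2^n$ translates of sets $X(t-1,\cdot)$.

Let $W_k(t,x;\tau,x')$ be the set of sums of attached vectors along move sequences of generator $k$ within $I_k$, from $(t,x)$ to $(\tau,x')$. For $a_i$ free at $t$, $\mu\in\prod_{k\ne i}I_k$ and $\tau\ge t$, define

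$$
G_{i,t}(\tau,\mu)=\bigcup_{\lambda\in B:\ \lambda^i=a_i}\Big(E(t,\lambda)+\sum_{k\ne i}W_k(t,\lambda^k;\tau,\mu^k)\Big).
$$

This advances every generator except $i$. To let generator $i$ catch up, define for $x\in I_i$ and $\tau\le t'$

$$
H_{i,t',\mu}(\tau,x)=\bigcup_{t\le\tau:\ a_i\text{ free at }t}\big(G_{i,t}(t',\mu)+W_i(t,a_i;\tau,x)\big). \tag{2}
$$

Split each walk at its last entry into $B$. By Lemma 2.5(ii), every exit of $B$ satisfies

$$
X(t',\lambda)=\bigcup_{i=1}^nH_{i,t',\lambda^{-i}}(t',\lambda^i), \tag{3}
$$

where $\lambda^{-i}$ omits coordinate $i$.

A *track* is a sequence of these sets indexed by $\tau$, with all other arguments fixed. We use three families:

- the $O(Nh)$ tracks $W_i(t,a_i;\cdot,x)$ with $a_i$ free at $t$;
- the $O(Nh^{n-1})$ tracks $G_{i,t}(\cdot,\mu)$;
- the tracks $H_{i,t',\mu}(\cdot,x)$ for which some $j\ne i$ has $\mu^j=b_j$ free at $t'$. There are $O(Nh^{n-2}\cdot h)$ of these.

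The *current lags* of a track are the $\mu^k$ for a $G$-track, and $x$ otherwise. The first set on a track is empty, $\{0\}$, an $E$-set or a $G$-set. For later sets, consider the last move. If no current lag is free at $\tau$, the set at $\tau$ is a translate of the set at $\tau-1$ on the same track. Otherwise it is a union of at most $2^n$ translates of sets at $\tau-1$, on tracks that differ from it only in their current lags. For an $H$-track with $x=a_i$, this union also includes $G_{i,\tau}(t',\mu)$.

On each track, we list only the first set and the $O(N)$ sets at which a current lag is free. When any other set is needed, we obtain it by adding one singleton to the preceding listed set. All tracks of $B$ together take $O(N^2h^{n-1})$ operations.

It remains to form (3). If the exit has a type $j\ne i$, its $i$th term lies on one of our $H$-tracks. Otherwise we form that term directly from (2), in $O(N)$ operations. This again takes $O(N^2h^{n-1})$ operations for $B$.

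The list can be ordered by increasing time $t'$. For each $t'$, and for all cells, form the entry sets, then the $W$- and $G$-sets with $\tau=t'$, then the $H$-tracks indexed by $t'$, and finally the exit sets. By Lemma 2.5(i), each of the $O(\log P)$ side lengths contributes $O(N^2P^{n-1})$ operations. ∎

**Theorem 2.7.** *For fixed $n\ge2$ and all $L,l,d$,*

$$
\operatorname{xc}\big(M^n_T(L,l,d)\big)\le\operatorname{xc}\big(Z^n_T(L,l)\big)=O\big(T^2(L+l)^{n-3}\log(L+l)\big).
$$

*For fixed $n\ge3$, this is $O(T^{n-1}\log T)$, and*

$$
\max_{L,l,d}\ \operatorname{xc}\big(M^n_T(L,l,d)\big)=T^{\,n-1+o(1)}.
$$

*Proof.* The first statement follows from Lemmas 2.4 and 2.6. For the second, use $L+l\le2T$ and Theorem 2.3. ∎

The upper bound holds for any period-by-period restriction on the commitment vector. It therefore covers unequal capacities and general reserve rules, provided the minimum times are common.

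### 2.3 Two generators

For $n=2$, Lemma 2.2 gives nothing superlinear, because one generator is spent on the tests. We now make both generators store information while they carry out the tests. We first describe the resulting structure without reference to schedules.

Let $R=2^\rho$ and $K\ge1$. For $a\in[0,2R-1]$, write $a=R\hat a+\bar a$, where $\hat a\in\{0,1\}$ is the *top bit* and $\bar a\in[0,R-1]$. A *trace* consists of two *labels* $g^1,g^2\in[0,R-1]$ and, for each *stage* $j\in[0,K]$, two *register values* $a^1_j,a^2_j\in[0,2R-1]$. A function of the trace is *admissible* if it is a sum of terms of the following kinds:

(a) $\varphi(g^1,g^2,a^i_j,\hat a^{3-i}_j)$, where $\varphi$ is arbitrary;

(b) $-\Lambda\,a^i_{j-1}a^i_j$, where $\Lambda\ge0$.

A set of traces is *selectable* if it is the set of minimizers of an admissible function. The minimizers of an admissible function over a selectable set are again selectable: add a large multiple of the function that defines the set.

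**Lemma 2.8.** *There is an absolute constant $c$ such that, for $T\ge cK^3R^3$, some $L^1,L^2,l$ have the following property. For every selectable set $\mathcal F$, the convex hull of the vectors $(\mathbf 1[a^1_j=a])_{j,a}$ of the traces in $\mathcal F$ is an affine image of a face of $S_T(L^1,L^2,l)$.*

*Proof.* Put

$$
p_1=2(K+1)R,\qquad p_2=p_1+1,\qquad l=3R,\qquad L^i=5Rp_i-l.
$$

Divide time into *slots* of $5R$ periods. Group the slots into *rounds* of $p_i$ slots for generator $i$, and into *blocks* of $p_1p_2$ slots. We use blocks $0,\dots,2K+1$, which occupy $O(K^3R^3)$ periods.

A *position* is a triple $(g,j,a)\in[0,R-1]\times[0,K]\times[0,2R-1]$. A *pulse* of generator $i$ at this position is an off-run in slot $2(K+1)g+2j+\hat a$ of a round, counting slots from zero. Numbering the periods of that slot from one, it occupies

$$
[\bar a+1,\ \bar a+3R]\quad(i=1),\qquad\qquad[\bar a+R+1,\ \bar a+4R]\quad(i=2). \tag{4}
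$$

Within a round, starting times increase with the lexicographic order of positions. In block $2j+1$ we allow the positions $(\cdot,j,\cdot)$. In block $2j$, for $j\in[1,K]$, we allow $(\cdot,j-1,\cdot)$ and $(\cdot,j,\cdot)$. No other pulses are allowed.

First we pass to a face. Require both generators to be on in periods $1$ and $T$, and to shut down only at the start of an allowed pulse. Minimizing $\sum_t(1-u^i_t)-l\sum_tw^i_t$ makes every off-run a pulse. The minimum up time then says exactly that successive pulses start at least one round's length apart. Maximize the number of pulses. There is now one in each round of blocks $1,\dots,2K+1$, and the only remaining restriction is that their positions are nondecreasing. Any function of the position in a given round is linear in $w^i$.

Minimize the last label minus the first, so that generator $i$ has a constant label $g^i$. In the same way, make its position constant in each block $2j+1$, and call that position $(g^i,j,a^i_j)$. Each vertex of this face now has a trace, and every trace occurs. Functions of a single register value are linear on the face.

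Next we represent each admissible term by a linear cost whose minimum, over the vertices with a given trace, equals that term.

*Terms of kind (a).* Since $p_1$ and $p_2$ are coprime, the two generators have pulses in exactly one common slot of block $2j+1$. This slot determines, and is determined by, $(g^1,g^2,\hat a^1_j,\hat a^2_j)$. Let $y\in[0,R-1]$. By (4), both generators are off in period $3R+y$ of this slot exactly when $y\le\bar a^1_j$. Nonnegative costs on the variables $s_t$ of these periods thus represent any function of the labels, the top bits and $\bar a^1_j$ that is nonnegative and nondecreasing in $\bar a^1_j$. For $i=1$ and large $C$, the function $\varphi+C(1+\bar a^1_j)$ is of this form, and we subtract the linear function $C(1+\bar a^1_j)$.

For $i=2$, both generators are off in period $R+1+y$ exactly when $y\ge\bar a^2_j$. The same argument applies with $C(R-\bar a^2_j)$.

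*Terms of kind (b).* Put $a=a^i_{j-1}$ and $a'=a^i_j$. Block $2j$ has $D\ge4R$ rounds of generator $i$. In the $\gamma$th round from its end, charge $\alpha$ for position $(g^i,j-1,\alpha)$, and charge $\gamma-\frac12-\alpha$ for position $(g^i,j,\alpha)$.

For some $\delta\in[0,D]$, exactly the last $\delta$ rounds have middle coordinate $j$. By monotonicity, $\alpha\le a'$ in these rounds and $\alpha\ge a$ in the others. Equality throughout is feasible. For given $\delta$, the least charge is therefore

$$
(D-\delta)a-\delta a'+\tfrac12\delta^2=Da-\tfrac12(a+a')^2+\tfrac12(\delta-a-a')^2.
$$

Since $a+a'\le D$, the last square can be made zero. Adding the linear function $\frac12a^2+\frac12a'^2-Da$ leaves the minimum $-aa'$. Multiply by $\Lambda$.

For a given trace, these minima are attained simultaneously. We take each $s_t$ as small as possible, and choose the positions in the even blocks independently for each generator and block. The sum of the costs thus represents the admissible function that defines $\mathcal F$. The traces of its minimizing vertices are exactly those in $\mathcal F$. ∎

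The sign restriction in (b) is the main obstacle. When we try to erase a top bit and preserve the lower bits, it leaves an unwanted product in the cost. We cancel that product by running the computation backwards with the bit complemented. The forward and backward passes follow the pattern of Bennett (1973).

**Lemma 2.9.** *For large $\rho$, there are $r=4\rho-O(\log\rho)$, $K=2^{O(\sqrt\rho\log\rho)}$, and a selectable set with exactly one trace for each $x\in\{0,1\}^r$, such that each coordinate of $\pi(x)$ is a function of a single register value $a^1_j$.*

*Proof.* Write $y$ and $z$ for registers 1 and 2. Let $\kappa=\rho+1$, and let $A$ be the least power of two greater than $\kappa$. Initially $y=A\xi$ with $\xi\in[0,R/A-1]$. The initial value of $z$ is arbitrary, with bits $b_1,\dots,b_\kappa$ from the top down. The string $x$ consists of these bits and the bits of $g^1,g^2,\xi$. Thus $r=4\rho+1-\log A$.

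We make one *pass* for each of the $m$ tests. For a given test, let $\varepsilon_k(b)=1$ if the value $b_k=b$ conflicts with the test, or if $k=1$ and a label conflicts with it. Otherwise let $\varepsilon_k(b)=0$. The pass executes F1, F2, F3 for $k=1,\dots,\kappa$, and then B3, B2, B1 for $k=\kappa,\dots,1$.

| | Instruction | Condition after the instruction |
|---|---|---|
| F1 | $y\leftarrow y+R\hat z+\varepsilon_k(\hat z)$ | $\hat y=\hat z$ |
| F2 | $z\leftarrow2z-(2R-1)\hat y$ | |
| F3 | $y\leftarrow$ any value | $\hat y=0$ |
| B3 | $y\leftarrow$ any value | $\hat y=1-(z\bmod2)$ |
| B2 | $z\leftarrow\frac12\big(z+(2R-1)(1-\hat y)\big)$ | |
| B1 | $y\leftarrow y-R(1-\hat z)-\varepsilon_k(\hat z)$ | $\hat y=0$ |

Each instruction leads to the next stage and leaves the other register unchanged, so $K=6\kappa m$. A trace is *legal* if it has the stated initial form and obeys the table. It is *faithful* if, in addition, F3 and B3 always preserve $\bar y$.

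In a legal trace, F2 rotates the bits of $z$ one place to the left. Hence forward iteration $k$ starts with $\hat z=b_k$ and ends with lowest bit $b_k$. In backward iteration $k$, B3 sets $\hat y=1-b_k$, and B2 undoes that rotation. So each pass restores $z$.

Each $x$ has exactly one faithful trace. In it, $\bar y$ increases by $\varepsilon_k(b_k)$ in forward iteration $k$ and decreases by the same amount in backward iteration $k$. The conditions on top bits hold because $A\xi+\kappa<R$. At the midpoint of a pass,

$$
y=A\xi+\sum_{k=1}^\kappa\varepsilon_k(b_k).
$$

As $A>\kappa$, this value determines $\xi$ and the sum, and hence whether $x$ passes the test. It remains to select the faithful traces.

We first select the legal ones. The initial condition and the conditions in the last column are enforced by 0/1 penalties of kind (a). A register is held unchanged by the admissible penalty $(a'-a)^2$, where $a$ and $a'$ are its successive values. After these selections, each of F1, F2, B2 and B1 is an equation $\beta'a'-\beta a=f$ with $\beta,\beta'>0$. Here $f$ depends only on the labels and the top bit of the unchanged register, so it can be evaluated at either stage. We have

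$$
(\beta'a'-\beta a-f)^2=-2\beta\beta'aa'+(\beta'a'-f)^2+(\beta^2a^2+2\beta af),
$$

and the right side is admissible. Minimizing these penalties selects the legal traces.

Now consider one pass of a legal trace. Let $\eta_0$ be the value of $y$ at its start, and let $\eta_k$ be the value after forward iteration $k$. Let $\eta'_k$ be the value before backward iteration $k$, and let $\eta'_0$ be the value at the end. Thus $\eta'_\kappa=\eta_\kappa$. Put

$$
\alpha_k=\eta_{k-1}+\varepsilon_k(b_k),\qquad\alpha'_k=\eta'_{k-1}+\varepsilon_k(b_k).
$$

In iteration $k$, F3 changes $y$ from $Rb_k+\alpha_k$ to $\eta_k$, and B3 changes it from $\eta'_k$ to $R(1-b_k)+\alpha'_k$. By the conditions on top bits, $\alpha_k$ is the value of $\bar y$ before F3, and $\alpha'_k$ is its value after B3. The function

$$
\begin{aligned}
\Phi_k={}&-2(Rb_k+\alpha_k)\eta_k+\alpha_k^2+\eta_k^2\\
&-2\eta'_k\big(R(1-b_k)+\alpha'_k\big)+(\alpha'_k)^2+(\eta'_k)^2+2R\eta'_k
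\end{aligned}
$$

therefore consists of two terms of kind (b) and functions of single register values. It is admissible, and expanding gives

$$
\Phi_k=(\eta_k-\alpha_k)^2+(\eta'_k-\alpha'_k)^2+2Rb_k(\eta'_k-\eta_k). \tag{5}
$$

Minimize $\Phi_\kappa,\Phi_{\kappa-1},\dots,\Phi_1$ in this order. Suppose that, on reaching $\Phi_k$, all remaining traces have $\eta'_k=\eta_k$ and all faithful traces remain. This holds for $k=\kappa$. Then (5) is a sum of two squares, and it vanishes on faithful traces. Minimizing it imposes $\alpha_k=\eta_k=\eta'_k=\alpha'_k$. Both instructions therefore preserve $\bar y$, and $\eta'_{k-1}=\eta_{k-1}$, which continues the induction. Doing this for every pass selects exactly the faithful traces. ∎

**Theorem 2.10.** *For every sufficiently large $T$, there are $L^1,L^2,l$ such that*

$$
\operatorname{xc}\big(S_T(L^1,L^2,l)\big)\ge T^{\,4/3-O(\log\log T/\sqrt{\log T})}.
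$$

*Proof.* With $K$ as in Lemma 2.9, take the largest $\rho$ for which $cK^32^{3\rho}\le T$. Then $\rho=\frac13\log T-O(\sqrt{\log T}\log\log T)$. By Lemmas 2.8 and 2.9, $Q_r$ is an affine image of a face of $S_T(L^1,L^2,l)$, with $r=4\rho-O(\log\rho)$. Apply Lemma 2.1. ∎

## 3 Computations

The constructions of Sections 2.1 and 2.2 also give bounds on running time. Consider costs of the form $\sum_tc_t(u_t,u_{t+1})$, with each $c_t$ given as a table. This includes fixed and start-up costs. It also includes production costs without ramping limits, once the dispatch problem has been solved for each period and commitment vector. Forbidden commitments receive a large cost.

**Proposition 3.1.** *For a fixed number $n\ge3$ of generators with common minimum times, such a cost can be minimized in $O(T^{n-1}\log^2T)$ arithmetic operations and comparisons.*

*Proof.* Evaluate the construction of Lemma 2.6, replacing each singleton by its cost, each union by a minimum, and each Minkowski sum by an addition. Locating an operand takes $O(\log T)$ operations.

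A nonzero singleton comes from one step, or from at most $P$ consecutive steps with fixed lags in one cell. In the latter case, the proof of Lemma 2.5 divides these steps into $O(n)$ intervals, on each of which the generator carrying the record and the pair $(u_t,u_{t+1})$ are constant. Prefix sums over $t$ of the $4^n$ sequences $c_t(U,U')$ then give its cost in $O(1)$ operations. ∎

The Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) states that, for every $\epsilon>0$, there is a clause width for which satisfiability on $r$ variables cannot be decided in time $O(2^{(1-\epsilon)r})$. Splitting the variables into equal groups, as Lemma 2.2 does, is a standard way to apply it (Pătraşcu and Williams, 2010).

**Proposition 3.2.** *Fix $n\ge3$ and $0<\epsilon<1$. Under this hypothesis, no algorithm minimizes linear functions over $M^n_T(L,1,d)$ in time $O(T^{n-1-\epsilon})$. This holds for integer costs that depend on the generator and period, have either sign, and are polynomially bounded in $T$.*

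*Proof.* Take a formula of fixed clause width on $r$ variables, padded so that $k=n-1$ divides $r$. For large $r$, the number of clauses violated by $x$ is an integer linear function of $\pi(x)$. Apply Lemma 2.2 with $T=2mP=2^{r/k+o(r)}$, and minimize this function after steps (i)–(iv). All five objectives have integer coefficients polynomially bounded in $T$. They can thus be combined lexicographically into one objective of the same kind. The assumed algorithm would decide satisfiability in time $2^{(1-\epsilon/k)r+o(r)}$, for every clause width. ∎

## 4 Conclusions

We have shown that the linear-size description of one generator does not extend to linked generators. For a fixed number $n\ge3$ of generators with common minimum times, the exponent of the worst-case formulation size is exactly $n-1$. The exponent of the running time is the same under the Strong Exponential Time Hypothesis. For two generators with different minimum up times and a shortage variable, the exponent of the formulation size is at least $4/3$.

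We have not determined the exponents for different minimum times. The exponent lies between $4/3$ and $2$ for two generators with a shortage variable, and between $n-1$ and $n$ for $n\ge3$. Our lower bounds also concern exact formulations and arbitrary linear costs. It would be useful to know whether much smaller formulations exist when a small relative gap is accepted, or when costs are constant over time.
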